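# One Counting Argument for Asymptotic Optimality in Integrated Task and Motion Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-based task and motion planners build a roadmap in each orbit of a multi-modal space and join the roadmaps at sampled transitions. Shome, Nakhimovich and Bekris showed that, on robust problems, such a planner is asymptotically optimal (AO) with the connection radius of ordinary motion planning. Their proof rests on the optimality theorem for PRM\* and on an analysis of random trees. This work gives a short proof that invokes neither. A counting argument from Lipschitz percolation shows that a roadmap joins two points of a convex region by an almost straight path, even when they lie on its boundary. This one statement handles interior points, smooth boundaries and cones. The setting is a robust problem with arc-length cost and Euclidean orbits of dimension $d\ge2$. The planner returns to every orbit infinitely often, explores without consulting its interior samples, and keeps its best path. Its cost then converges almost surely to the optimum whenever the radius $r_n$ for $n$ samples satisfies $nr_n^d\to\infty$.

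## 1 Motivation

A robot that rearranges objects has to choose its grasps and placements together with the motions between them. This is integrated task and motion planning (TAMP). Each grasp or placement confines the robot to a region called an orbit. A natural planner samples transitions between orbits and grows a roadmap inside each one [9].

Vega-Brown and Roy [2] proved a planner of this kind AO with twice the connection radius of PRM\* [3]. Shome, Nakhimovich and Bekris [1, Theorem 7] showed that the radius of PRM\* or FMT\* [4] is enough. They also allowed transitions at non-smooth boundary points that admit a cone [1, Theorem 8]. Duong et al. [8] recently carried the result over to teams of robots, building on [1] and on existing guarantees for motion planning.

The current work proves the two theorems of [1] from first principles. The usual analysis places a row of balls along a path and needs a sample in every ball. That requirement produces the logarithm and the constant in the radius. Here the row is replaced by a thin triangular grid of balls, in which a path can step around the empty ones. The triangle narrows to a point at each end, so it also fits inside a cone.

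The device for stepping around empty balls is due to Dirr, Dondl, Grimmett, Holroyd and Scheutzow [6]. Their argument is reproduced in full in the form needed here. Percolation was applied to roadmaps earlier by Solovey and Kleinbort [7], who obtained near-optimal paths for radii of order $n^{-1/d}$, with a larger radius at the query points. Related distance estimates for random geometric graphs appear in [10]. The contribution of this work is to run the argument of [6] inside a convex set, with both ends fixed, and to derive the TAMP theorem from it.

## 2 Task and Motion Planning over Orbits

This section recalls the model of [1].

**Orbits:** An orbit, taken with its boundary, is a closed set $\mathcal O\subset\mathbb R^d$ of valid configurations, with volume $0<\mu(\mathcal O)<\infty$. The dimension $d$ may depend on the orbit. It is at least 2, as in [3, 4]; Note 1 treats $d=1$. The open ball of radius $\rho$ about $x$ is $\mathcal B_\rho(x)$, and $\mu_1$ is the volume of the unit ball.

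**Transitions:** A transition is a configuration at which the robot passes from one orbit to another. Each orbit has a *transition sampler*, which returns independent draws from a fixed distribution. In [1] this is the uniform distribution on the transition submanifold.

**Paths:** A TAMP path leads from a start $q_s$ to a goal $q_g$ through finitely many transitions, and stays in one orbit between consecutive transitions. Its cost $\mathbf C$ is arc length. The optimal cost is $\mathbf C^*$.

### 2.1 Clearance and Robustness

**Definition 1 (Clear Polygon).** A polygonal line in $\mathcal O$ is *clear* if its corners, other than its two ends, are interior points of $\mathcal O$, and each side lies in a convex subset of $\mathcal O$ with non-empty interior.

Every path that is strongly clear in the sense of [1], with a ball or a cone at each end, can be replaced by a clear polygon that is no longer (Proposition 1).

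**Definition 2 (Robust Problem).** A problem is *robust* if for every $\epsilon>0$ there are finitely many sets of transitions $U_1,\dots,U_M$ with the following properties for all choices of $t_i\in U_i$.

- The sampler of the orbit entered through $t_{i-1}$ hits $U_i$ with positive probability. For $i=1$ this is the orbit of $q_s$.
- The points $q_s,t_1,\dots,t_M,q_g$ can be joined, orbit by orbit, by clear polygons of total cost at most $\mathbf C^*+\epsilon$.

The set $U_i$ may depend on $t_1,\dots,t_{i-1}$.

The robustness hypothesis of [1, Theorem 7] is the case in which the $U_i$ are balls in the transition submanifolds. Proposition 2 verifies it directly for smooth transitions between fixed orbits.

### 2.2 The Planner

**Definition 3 (Roadmap).** The vertices of the roadmap $\mathcal G_n$ of an orbit $\mathcal O$ are $n$ independent uniform samples from $\mathcal O$, together with the start, goal and discovered transitions that belong to $\mathcal O$. Two vertices are adjacent whenever the segment between them lies in $\mathcal O$ and has length at most $r_n=r_n(\mathcal O)$. Edges from earlier stages may be kept as well.

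The planner ALGO of [1] maintains a search tree $\mathbb T$ of orbits, starting from the orbit of $q_s$. Each iteration has four steps.

1. Select an orbit of $\mathbb T$. In [1] the choice is uniform.
2. Add $N_m\ge1$ samples to its roadmap.
3. Draw $N_t\ge1$ transitions from its sampler. Add each one to the roadmaps on both sides, and add the orbits entered to $\mathbb T$.
4. Search the roadmaps for a shortest path from $q_s$ to $q_g$, and keep the best path seen so far.

The selections and the transitions are generated without reference to the samples of step 2. It does not matter below whether an orbit that is reached twice has one roadmap or two.

Let $\Pi^N$ be the path kept after $N$ iterations, with $\mathbf C(\Pi^N)=\infty$ if there is none. The planner is *AO* if $\mathbf C(\Pi^N)\to\mathbf C^*$ almost surely. This implies the convergence in probability considered in [1].

## 3 Summary of Previous Arguments

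The radii in [1–4] have the form $r_n=\gamma(\log n/n)^{1/d}$. The smallest constant among them is that of FMT\*,
$$\gamma>2\Big(\frac{\mu(\mathcal O)}{d\,\mu_1}\Big)^{1/d}.$$
The proof in [1] has three layers.

- **Interior queries** are handled by citing [3, 4]. Those proofs cover a path by balls at two scales. All the large balls must contain samples to give connectivity, and most of the small ones must contain samples to control length.
- **Boundary queries** are attached to the interior through a shrinking ball, or through a shrinking cone in the non-smooth case. The interior theorem is then applied to two samples that approach the boundary as $n$ grows.
- **Discovery of transitions** is handled by citing two theorems on random trees [5].

The next section replaces the first two layers by one count and proves the third directly.

## 4 A Direct Argument

**Summary of Arguments:** Theorem 1 crosses a convex set and contains the only estimate on the samples. Theorem 2 applies it to each side of a clear polygon. Theorem 3 finds the transitions, and Theorem 4 is the main result.

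**Theorem 1 (Crossing a Convex Set).** *Let $K\subset\mathcal O$ be convex with non-empty interior, and let $a\ne b$ be points of $K$. Let $\epsilon>0$, and let $s_n>0$ satisfy $ns_n^d\to\infty$. With probability tending to 1, there is a polygonal line $a=x_0,x_1,\dots,x_k=b$ in $K$, with $k\ge2$, such that $x_1,\dots,x_{k-1}$ are among the $n$ samples, every side has length at most $s_n$, and the total length is at most $L=\|b-a\|+3\epsilon$.*

*Proof.* **The grid.** The interior of $K$ is dense in $K$, and $d\ge2$. So there is an interior point $c$ of $K$ that is off the line $ab$ and within $\epsilon$ of $(a+b)/2$. Put $u=b-a$ and $w=c-(a+b)/2$. These vectors are linearly independent. Fix $\rho\in(0,\epsilon)$ so small that $\mathcal B_\rho(c)\subset K$ and the balls $\mathcal B_\rho(iu+jw)$, $(i,j)\in\mathbb Z^2$, are disjoint.

Let $k=\lceil L/s_n\rceil+1$ and
$$z_{ij}=a+\frac{iu+jw}{k}=\frac{k-i-j/2}{k}\,a+\frac{i-j/2}{k}\,b+\frac jk\,c .$$
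Call $(i,j)$ a *site* if $1\le j\le\min(i,k-i)$, and assign it the ball $Q_{ij}=\mathcal B_{\rho/k}(z_{ij})$. For a site, $z_{ij}$ is a convex combination in which $c$ has weight at least $1/k$, so $Q_{ij}\subset K$. The balls are disjoint. A given sample falls in a given ball with probability $p=\mu_1(\rho/k)^d/\mu(\mathcal O)$, and $np\to\infty$ by the choice of $k$. Call a site *empty* if its ball contains no sample.

**The path.** Consider walks on the pairs $(i,j)$ with column $1\le i\le k-1$ and row $j\ge1$. A walk starts anywhere in row 1 and has two kinds of step:

- *down*, from $(i,j)$ to $(i\pm1,j-1)$;
- *up*, from $(i,j)$ to $(i,j+1)$, allowed only if $(i,j)$ is an empty site.

Let $h(i)$ be the highest row that a walk can reach in column $i$. It is finite because there are finitely many sites. Then $(i,h(i))$ is not an empty site, since otherwise a walk could go higher. The down steps show that $h$ differs by at most 1 between adjacent columns.

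Suppose that $h(1)=h(k-1)=1$. Then $h(i)\le\min(i,k-i)$, so $(i,h(i))$ is a site and its ball contains a sample $x_i$. Together with $x_0=a=z_{00}$ and $x_k=b=z_{k0}$, these samples satisfy
$$\|x_{i+1}-x_i\|\le\frac{\|u\|+\|w\|+2\rho}{k}\le\frac Lk\le s_n\qquad(0\le i<k).$$
This is the required line.

**The count.** If $h(1)>1$, take a shortest walk that ends in column 1 above row 1. It has $\ell\ge1$ steps and visits no pair twice. More than half of its steps go up, so it passes through more than $\ell/2$ distinct empty sites.

A walk from row 1 to column 1 is determined by its sequence of steps, so there are at most $3^\ell$ candidates of length $\ell$. Any given $\ell/2$ or more sites are all empty with probability at most $(1-\ell p/2)^n\le e^{-np\ell/2}$. The same applies to column $k-1$. The construction therefore fails with probability at most
$$2\sum_{\ell\ge1}\big(3e^{-np/2}\big)^\ell,\tag{1}$$
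which tends to 0. ∎

**Theorem 2 (Following a Clear Polygon).** *Let $P$ be a clear polygon in $\mathcal O$ whose ends $a,b$ are fixed vertices of the roadmap. Suppose that $nr_n^d\to\infty$, and let $\epsilon>0$. With probability tending to 1, $\mathcal G_n$ contains a path from $a$ to $b$ of cost at most $\mathbf C(P)+\epsilon$.*

*Proof.* Discard sides of length zero, and let $m$ be the number that remain. The case $m=0$ is trivial. Choose $\delta>0$ such that $\mathcal B_\delta(y)\subset\mathcal O$ for every inner corner $y$. Apply Theorem 1 to each side, with $s_n=\min(r_n,\delta)/2$ and with $\epsilon/(3m)$ in place of $\epsilon$. With probability tending to 1 all $m$ lines exist, and their concatenation has length at most $\mathbf C(P)+\epsilon$.

Each inner corner $y$ now lies between two samples within $s_n$ of it. The segment joining these samples has length at most $r_n$ and lies in $\mathcal B_\delta(y)$, so it is an edge. Skipping the inner corners gives a path in $\mathcal G_n$ and does not increase the length. ∎

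**Theorem 3 (Finding the Transitions).**

*(a) Suppose that in every iteration each orbit of $\mathbb T$ is selected with probability at least $\beta/|\mathbb T|$, where $\beta>0$ is fixed. Then almost surely every discovered orbit is selected infinitely often.*

*(b) Suppose that almost surely every discovered orbit is selected infinitely often, and let $U_1,\dots,U_M$ be as in Definition 2. Then almost surely ALGO finds $t_1\in U_1,\dots,t_M\in U_M$, each drawn from the orbit entered through the one before.*

*Proof.* (a) After $N$ iterations $|\mathbb T|\le1+NN_t$. An orbit present after iteration $N_0$ is never selected again with probability at most
$$\prod_{N\ge N_0}\Big(1-\frac{\beta}{1+NN_t}\Big)=0 .$$
Take the union over the countably many values of $N_0$ and positions in the tree.

(b) Once $t_1,\dots,t_{i-1}$ have been found, the sampler of the orbit they lead to is called infinitely often. Each call hits $U_i$ with the same positive probability, whatever happened before. So almost surely some call does. Induction on $i$ completes the proof. ∎

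Part (a) is the familiar harmonic-series argument for random trees, as in [5]. The induction in part (b) also appears in [8, Lemma 2].

**Theorem 4 (Asymptotic Optimality of ALGO).** *On a robust problem whose orbits have dimension at least 2, ALGO satisfies $\mathbf C(\Pi^N)\to\mathbf C^*$ almost surely, provided that*

1. *transitions are drawn from the samplers of Definition 2, for example uniformly on the transition submanifolds;*
2. *almost surely every discovered orbit is selected infinitely often, as holds for uniform selection by Theorem 3(a);*
3. *in each orbit $nr_n^d\to\infty$, as holds for the radii of PRM\* and FMT\* and for all larger radii.*

*Proof.* Fix $\epsilon>0$ and take $U_1,\dots,U_M$ from Definition 2. Condition on the record $H$ of all selections and transitions. By Theorem 3(b), $H$ almost surely contains a sequence $t_i\in U_i$. Fix one, together with $M+1$ clear polygons through it of total cost at most $\mathbf C^*+\epsilon$.

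Given $H$, the orbits of these polygons are fixed. So are their sample counts, which tend to infinity with $N$. The samples are still independent and uniform, because $H$ does not depend on them. Apply Theorem 2 to each polygon with error $\epsilon/(M+1)$. A union bound gives
$$\Pr\big(\mathbf C(\Pi^N)\le\mathbf C^*+2\epsilon\;\big|\;H\big)\longrightarrow1 .$$
The cost $\mathbf C(\Pi^N)$ never increases and is at least $\mathbf C^*$. Its limit therefore lies in $[\mathbf C^*,\mathbf C^*+2\epsilon]$ almost surely. Let $\epsilon$ tend to 0 along a sequence. ∎

**Implication:** Theorem 4 contains Theorem 7 of [1]. In fact, condition 3 holds for every radius that makes the single roadmap $\mathcal G_n$, with no older edges, AO for motion planning. If $nr_n^d$ is bounded along a subsequence, the start is isolated with probability at least $(1-\mu_1r_n^d/\mu(\mathcal O))^n$ for large $n$ in that subsequence, and this stays away from 0.

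The following notes cover variants of the model. The proof above does not use them.

**Note 1 (One-dimensional orbits).** For $d=1$ the FMT\* formula reads $r_n=\gamma\log n/n$ with $\gamma>\mu(\mathcal O)$. The samples cut the interval $\mathcal O$ into $n+1$ gaps. Some gap exceeds $r_n$ with probability at most $(n+1)n^{-\gamma/\mu(\mathcal O)}\to0$. Otherwise the samples between $a$ and $b$ form a path of cost $|b-a|$. So Theorems 2 and 4 extend to such orbits with this radius or a larger one.

**Note 2 (Goal regions).** If the goal is an open region, let the last polygon end at a point $b$ of it. The last sample on the path of Theorem 2 is within $\delta$ of $b$. For small $\delta$ it lies in the region, and the path can stop there.

**Note 3 (Random batch sizes).** Suppose the batch sizes are independent draws from fixed distributions with finite positive means, and include them in $H$. Then $|\mathbb T|=O(N)$ almost surely, by the strong law of large numbers. The selection probabilities of each orbit still have a divergent sum, so Theorem 3(a) follows from Lévy's conditional Borel–Cantelli lemma. The rest is unchanged.

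**Note 4 (Guided selection).** If $d\ge2$ and $r_n\ge\gamma(\log n/n)^{1/d}$ for some $\gamma>0$, the selection may depend on the roadmaps, provided condition 2 holds. For $2^j\le n<2^{j+1}$, run the proof of Theorem 2 with only the first $2^j$ samples and with step bound $(\sqrt j/2^j)^{1/d}$. For large $j$ this is at most $\min(r_n,\delta)/2$. The bound (1) becomes $O(e^{-\kappa\sqrt j})$ with $\kappa>0$, which is summable. Hence the path of Theorem 2 almost surely exists for all large $n$.

In Theorem 4, now condition on the past at the moment $t_M$ is found, and use only later samples. These are independent and uniform within each orbit. Ignoring the finitely many earlier samples only changes $\gamma$.

## 5 Paths That End on Boundaries

This section connects Definitions 1 and 2 with the geometric assumptions of [1].

### 5.1 Balls and Cones

Call a path in $\mathcal O$ *strongly clear* if it consists of three parts. The middle part stays at distance at least some $\delta>0$ from $\partial\mathcal O$. The first and last parts each stay in a convex subset of $\mathcal O$ with non-empty interior. In [1] these subsets are tangent balls at smooth boundary points and truncated convex cones at non-smooth ones.

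**Proposition 1 (From Paths to Polygons).** *Every strongly clear path can be replaced by a clear polygon with the same ends and no greater cost.*

*Proof.* Divide the middle part into finitely many arcs of diameter less than $\delta$. Replace these arcs, and the first and last parts, by their chords. The first and last chords lie in the given convex sets. Each other chord lies in the ball of radius $\delta$ about one of its ends, and that ball lies in $\mathcal O$. A chord is no longer than its arc. ∎

**Theorem 5 (Non-smooth Ends).** *Let $a,b\in\partial\mathcal O$, and suppose that the optimal cost from $a$ to $b$ is a limit of costs of strongly clear paths from $a$ to $b$. If $d\ge2$ and $nr_n^d\to\infty$, then the cost of a shortest path from $a$ to $b$ in $\mathcal G_n$ converges in probability to the optimal cost.*

*Proof.* Combine Proposition 1 with Theorem 2. ∎

This contains Theorem 8 of [1].

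### 5.2 Robustness at Smooth Transitions

**Proposition 2 (Smooth Transitions Are Robust).** *Let an optimal path traverse the orbits $\mathcal O_0,\dots,\mathcal O_M$ through transitions $t_1,\dots,t_M$. Suppose that:*

- *the cost of each segment is a limit of costs of strongly clear paths with the same ends;*
- *near $t_i$, both $\mathcal O_{i-1}$ and $\mathcal O_i$ are regions with $C^1$ boundary;*
- *in every neighborhood of $t_i$, the transitions into $\mathcal O_i$ have positive probability under the sampler of $\mathcal O_{i-1}$.*

*Then the problem is robust.*

*Proof.* Let $U_i$ consist of the transitions from $\mathcal O_{i-1}$ into $\mathcal O_i$ in a small ball about $t_i$. By Proposition 1, it suffices to show that an end $a$ of a clear polygon, at a $C^1$ boundary point of $\mathcal O$, can be moved to any nearby $a'\in\mathcal O$ at small cost.

Let $v$ be the inward unit normal at $a$. Near $a$, the orbit is the region above the graph of a 1-Lipschitz function, with $v$ pointing up. Take $\eta>0$ small. For every $x\in\mathcal O\cap\mathcal B_{\eta/2}(a)$, the cone with apex $x$, axis $v$, half-angle $45^\circ$ and radius $2\eta$ then lies in $\mathcal O$. Its interior contains the point $e=a+\eta v$.

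Let $K$ be the convex set containing the first side of the polygon, and pick $y$ in the interior of $K$ with $\|y-a\|<\eta/2$. For $a'\in\mathcal O\cap\mathcal B_{\eta/2}(a)$, replace the corner $a$ by the three corners $a',e,y$. The new sides lie in the cone at $a'$, in the cone at $y$, and in $K$, respectively. The new polygon is clear, and its cost has grown by at most $4\eta$. Doing this at all $2M$ ends adds at most $8M\eta$. ∎

When the boundary is not smooth, or the orbit entered varies with the transition, robustness remains a hypothesis on the problem, as it is in [1, Theorem 7].

## 6 Discussion

The proof uses one geometric fact about an orbit: near-optimal paths can be covered by finitely many convex pieces. Theorem 1 crosses a piece in the same way whether it is an interior ball, a tangent ball or a cone. Its steps are short and almost parallel, so connectivity and length are obtained together. No separate argument attaches boundary points, and no constant in the radius has to be computed.

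The analysis concerns shortest paths in roadmaps on Euclidean orbits, as in the definitions of [1]. It does not address differential constraints, curved metrics, or searches that may miss a shortest path, such as the lazy search of FMT\*. It also gives no rate of convergence for ALGO, which depends on how quickly the search tree returns to useful orbits.
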